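# Interstage Independence in Distributionally Robust Multistage Linear Programming: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust stochastic dual dynamic programming solves a nested model, in which nature adapts its distribution to the past. Duque and Morton raised the variant in which nature's distributions must be interstage independent. We determine the complexity of that variant for every fixed finite rational support and every rational polyhedral uncertainty set. If the set acts on convex functions like a single distribution, or like a worst case over realizations, the two models have the same value. For every other set, approximating the independent model within additive error one is PSPACE-complete. Hardness holds with one state variable, one time-invariant convex piecewise linear cost, and data written in unary, although the nested model can then be approximated in polynomial time. For these sets, no polynomial-time upper bound always closes a fixed fraction of the gap between the models unless P = PSPACE. Unconditionally, policies that close such a fraction can require superpolynomially many memory states.

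**Key words.** distributionally robust optimization, multistage stochastic programming, rectangularity, computational complexity

**AMS subject classifications.** 90C15, 90C47, 90C60

## 1. Introduction.

A multistage stochastic program with interstage independent data can be made distributionally robust in two natural ways. Both specify a distributional uncertainty set (DUS) for each stage. In the *independent* model, nature selects one distribution per stage, and the policy is evaluated under their product. In the *nested* model, nature selects again at every node of the scenario tree.

The independent model retains the modeler's independence assumption. The nested model gives it up in exchange for a dynamic programming recursion [8, 19], and hence for variants of stochastic dual dynamic programming (SDDP) [14]. Philpott, de Matos, and Kapelevich [15] develop such a variant for the modified $\chi^2$ distance, and Duque and Morton [4] for the Wasserstein distance on a finite support. For fixed state dimension, related decomposition algorithms have complexity polynomial in the horizon; see [9, 11] and, for the nested robust model, Zhang and Sun [23].

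Duque and Morton [4, section 5.4] observe that their worst-case process is interstage dependent. They single out the independent variant and note that their algorithm cannot handle it. The two models can have different values, as Xin and Goldberg [22] show for inventory problems. This leaves open whether the nested model is merely convenient or is forced on anyone who wants an efficient algorithm.

The closest hardness results concern Markov decision processes. Wiesemann, Kuhn, and Rustem [21] prove that policy evaluation is strongly NP-hard for general nonrectangular sets. Mannor, Mebel, and Xu [12] contrast a tractable adaptive adversary with an NP-hard nonadaptive one. Steimle, Kaufman, and Denton [20] prove PSPACE-hardness for multimodel processes. In stochastic programming, Dyer and Stougie [5] prove PSPACE-hardness when probabilities depend on decisions. These results allow the uncertainty model to vary with the instance, and they do not address convex problems with exogenous noise and a scalar state.

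In this paper we fix a finite rational support and a rational polyhedral DUS, the same at all stages, and we classify every such pair. Data are written in unary, and values are sought within additive error one.

- If, on convex functions, the DUS reduces to a single distribution or to a maximum over realizations, then the two models agree. Both can be approximated in polynomial time for fixed state dimension.
- For every other pair, approximating the independent model is PSPACE-complete, even with a scalar state and a time-invariant convex cost (Theorem 4.5).

Thus, unless P = PSPACE, ordinary stochastic programming and ordinary robust optimization are the only cases in which independence can be enforced efficiently for general convex costs. A Wasserstein ball with rational data is hard as soon as its radius is positive, and it remains hard until it contains every distribution on the support. Theorem 5.1 shows that even partial improvements on the nested model are intractable in the worst case.

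Several ingredients are borrowed. We reduce from games against nature [13], using Shamir's theorem [18]. Checking a long message with little memory and hidden randomness is an idea from space-bounded proof systems [2, 3]. Enforcing randomness by betting is the theme of game-theoretic probability [17]. Obtaining polynomial space from multiplicative weights follows work such as [7]. Our contribution is to realize the verifier and the bets in a single continuous state variable of a linear program, with polynomially bounded coefficients and an arbitrary nondegenerate DUS.

Section 2 defines the models. Section 3 treats the tractable cases and gives a polynomial-space algorithm. Section 4 proves hardness. Section 5 discusses bounds, policies, and related models, and section 6 concludes.

Notation: We write $[n]=\{1,\dots,n\}$. A function $f$ on $\{\xi^1,\dots,\xi^n\}$ is identified with the vector $(f(j):j\in[n])$, and $\mathbb E_Pf=\sum_jP_jf(j)$.

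## 2. Problem statement.

Fix distinct points $\Xi=\{\xi^1,\dots,\xi^n\}\subset\mathbb Q^m$ and a nonempty closed convex set $\mathcal P$ of distributions on $\Xi$. The pair $(\Xi,\mathcal P)$ is not part of the input, and constants may depend on it. Unless stated otherwise, we assume the following:

(A.1) The set $\mathcal P$ is a polytope with rational vertices.

(A.2) An instance $I$ consists of a horizon $T$, a box $X=[-D,D]^d$ with $D$ a positive integer, an integer point $x_0\in X$, and costs $c_t(x,x',\xi)$, $t\in[T]$. Each cost is the maximum of a list of affine functions with integer coefficients. The size $|I|$ is the length of these data in unary.

A policy $x$ selects $x_t\in X$ as a function of $\xi_1,\dots,\xi_t$. Its cost is $C=\sum_{t=1}^Tc_t(x_{t-1},x_t,\xi_t)$. The independent model is

$$V_{\rm ind}=\min_x W(x),\qquad W(x)=\max_{P_1,\dots,P_T\in\mathcal P}\ \mathbb E_{P_1\times\cdots\times P_T}[C].\tag{2.1}$$

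The nested model has value $V_{\rm nest}=\mathcal Q_1(x_0)$, where $\mathcal Q_{T+1}\equiv0$ and

$$Q_t(x,\xi)=\min_{x'\in X}\{c_t(x,x',\xi)+\mathcal Q_{t+1}(x')\},\qquad \mathcal Q_t(x)=\max_{P\in\mathcal P}\mathbb E_P\,Q_t(x,\cdot).\tag{2.2}$$

By backward induction, $Q_t$ is convex on $X\times\mathbb R^m$. Also, $V_{\rm nest}$ is the value of (2.1) when $P_t$ may depend on $\xi_1,\dots,\xi_{t-1}$. In particular, $V_{\rm ind}\le V_{\rm nest}$.

These instances belong to the class studied in [4]. To see this, add a bounded epigraph variable for $c_t$ and variables constrained to equal $\xi_t$. The resulting linear programs have relatively complete recourse and randomness only on the right-hand side. Only $x_t$ links consecutive stages.

To *approximate* a value means to compute it within additive error one. Since costs can be scaled, a polynomial-time approximation algorithm attains error $\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$. Because the encoding is unary, our hardness results do not rest on exponentially large coefficients or exponentially fine precision.

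## 3. Tractable cases and a polynomial-space algorithm.

### 3.1. The nested model.

A *grid policy* takes values in the grid of mesh $1/(4T|I|)$ in $X$. Each $c_t$ is $|I|$-Lipschitz in $(x,x')$ in the maximum norm. Hence rounding a policy to the grid changes $C$ by at most $1/4$ in every scenario.

**LEMMA 3.1.** *For fixed $d$, the value $V_{\rm nest}$ can be approximated in polynomial time.*

*Proof.* Solve (2.2) on the grid, which has polynomial size. Each maximization is over a fixed list of rational vertices, so all numbers have polynomial bit length. ∎

### 3.2. Degenerate uncertainty sets.

We say that $(\Xi,\mathcal P)$ is

- of *stochastic type* if one distribution $P^*\in\mathcal P$ maximizes $\mathbb E_Pf$ for every convex $f:\mathbb R^m\to\mathbb R$;
- of *robust type* if, for every such $f$, some maximizer of $\mathbb E_Pf$ over $\mathcal P$ is a point mass.

The pair is *degenerate* if it is of either type.

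**LEMMA 3.2.** *If $(\Xi,\mathcal P)$ is degenerate, then $V_{\rm ind}=V_{\rm nest}$ for every instance.*

*Proof.* Every policy satisfies

$$c_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t)\ge Q_t(x_{t-1},\xi_t).\tag{3.1}$$

For stochastic type, use $P^*$ at all stages. The conditional expectation of the right-hand side is then $\mathcal Q_t(x_{t-1})$, and summing gives $W(x)\ge V_{\rm nest}$.

For robust type, follow the policy and successively choose a realization $\xi_t$ whose point mass lies in $\mathcal P$ and for which $Q_t(x_{t-1},\xi_t)=\mathcal Q_t(x_{t-1})$. The resulting scenario is a product of admissible point masses, and (3.1) again gives $W(x)\ge V_{\rm nest}$. ∎

**LEMMA 3.3.** *Let $n\ge2$. Let $\mathcal P$ be the order-one Wasserstein ball on $\Xi$ of radius $r$ around a distribution $q$ with positive entries. Put $\bar r=\max_j\sum_iq_i\|\xi^i-\xi^j\|$. Then $(\Xi,\mathcal P)$ is nondegenerate if and only if $0<r<\bar r$.*

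*Proof.* The ball is a singleton for $r=0$ and contains all point masses for $r\ge\bar r$. Suppose $0<r<\bar r$. The ball contains distributions with different means. Testing a linear function and its negative therefore excludes stochastic type.

By convexity, $\bar r$ is attained at a vertex $\xi^j$ of $\operatorname{conv}\Xi$. The point mass at $\xi^j$ lies outside the ball. Let $f$ be the positive part of an affine function that is positive at $\xi^j$ and negative on the rest of $\Xi$. Then $\mathbb E_qf>0$, whereas every point mass in the ball gives zero. This excludes robust type. ∎

### 3.3. The independent model in polynomial space.

**PROPOSITION 3.4.** *The value $V_{\rm ind}$ can be approximated in polynomial space, even when $d$ is part of the input.*

*Proof.* Let $\mathcal A$ be the set of sequences of $T$ vertices of $\mathcal P$. By multilinearity, $W(x)=\max_{a\in\mathcal A}\mathbb E_a[C]$. Choose a polynomially bounded positive integer $B$ with $|C|\le B$, and put

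$$\pi(x,a)=(\mathbb E_a[C]+B)/(2B)\in[0,1].$$

Let $\eta=1/(8B)$, and let $J\ge\eta^{-2}\ln|\mathcal A|$ be a polynomially bounded positive integer.

Start with weights $\omega_1\equiv1$ on $\mathcal A$. In round $i$, let $x^i$ be a grid policy minimizing the $\omega_i$-weighted average of $\pi(x,\cdot)$, and let $\pi_i$ be the minimum. Set $\omega_{i+1}(a)=\omega_i(a)(1+\eta\pi(x^i,a))$. The multiplicative weights inequality [1, section 2] gives

$$\frac1J\sum_i\pi_i\ \ge\ \frac1J\sum_i\pi(x^i,a)-\eta-\frac{\ln|\mathcal A|}{\eta J}\qquad\forall a\in\mathcal A.$$

Put $\hat V=2BJ^{-1}\sum_i\pi_i-B$. By convexity, the average of the policies $x^i$ has worst-case cost at most $\hat V+1/2$. Comparison with a rounded optimal policy gives $\hat V\le V_{\rm ind}+1/4$. So $\hat V$ approximates $V_{\rm ind}$.

To bound the space, suppose we have a subroutine for $\omega_i(a)$. Summing over $a$ gives the weight of any scenario. Depth-first backward induction, with a fixed tie-breaking rule, then gives the decision of $x^i$ at any history. Summing over scenarios gives $\pi(x^i,a)$, and hence $\omega_{i+1}(a)$ and $\pi_i$.

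The payoffs of grid policies have a common denominator of polynomial length, so all these numbers have polynomial length. Each round adds polynomial space to that used by the preceding subroutine, and there are $J$ rounds. ∎

## 4. Hardness of the independent model.

In the instances we construct, nature uses its choice of distributions to transmit the record of a game. Earlier realizations supply a random key, and the state variable checks the record against that key. Independence prevents nature from adapting the record to the key. The decision maker uses small displacements of the same state variable to bet on the entries that are supposed to be fair coins.

### 4.1. Noise and signals from a nondegenerate set.

Call $f\in\mathbb Z^n$ *admissible* if there are affine functions $\varphi_1,\dots,\varphi_n$ on $\mathbb R^m$, with integer coefficients, such that

$$\varphi_j(\xi^j)=f(j),\qquad \varphi_i(\xi^j)\le f(j)-1\quad(i\ne j).\tag{4.1}$$

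**LEMMA 4.1.** *Let $(\Xi,\mathcal P)$ be nondegenerate. There are admissible vectors $f^0,f^1$, distributions $P^0,P^+,P^-\in\mathcal P$, a vector $\sigma\in\mathbb Z^n$, a positive integer $\mu$, and $\theta>0$ such that:*

(i) *$\mathbb E_Pf^0\le0$ and $\mathbb E_Pf^1\le0$ for all $P\in\mathcal P$, and $\mathbb E_{P^0}f^0=\mathbb E_{P^\pm}f^1=0$;*

(ii) *$\mathbb E_Pf^0\le-1$ whenever $P\in\mathcal P$ and $\max_jP_j\ge1-\theta$;*

(iii) *$\mathbb E_{P^\pm}\sigma=\pm\mu$.*

*Proof.* Let $\mathcal K$ be the set of $f\in\mathbb R^n$ for which there are real affine functions with $\varphi_j(\xi^j)=f(j)$ and $\varphi_i(\xi^j)<f(j)$ for $i\ne j$. This is an open convex cone, invariant under adding constants. Every rational member has an admissible positive multiple. Adding $\varepsilon\|\xi\|_2^2$ to a convex function gives a member of $\mathcal K$, so the closure of $\mathcal K$ contains the restriction to $\Xi$ of every convex function.

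Let $\mathcal V$ be the set of vertices of $\mathcal P$ that uniquely maximize $\mathbb E_Pf$ for some $f\in\mathcal K$. Vectors with a unique maximizer are dense in $\mathbb R^n$, and $\mathcal V$ is finite. Hence every convex function has a maximizer in $\mathcal V$. By nondegeneracy, $|\mathcal V|\ge2$ and some $P^0\in\mathcal V$ is not a point mass.

Choose a rational $f^0\in\mathcal K$ with unique maximizer $P^0$, shifted to have maximum zero. Let $\theta=(1-\max_jP^0_j)/2$. The distributions in (ii) form a compact set that excludes $P^0$. So (ii) holds after scaling $f^0$.

The vectors uniquely maximized at distinct vertices form disjoint open sets, and at least two of these sets meet $\mathcal K$. Since $\mathcal K$ is connected, some member has two maximizing vertices $P^+\ne P^-$. The vectors maximized at both form a rational polyhedral cone, which therefore has a rational point $f^1$ in the open set $\mathcal K$. Shift and scale it to obtain (i).

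Finally, choose $j$ with $P^+_j>P^-_j$. Take $\sigma$ to be a suitable positive multiple of $\mathbf 1_{\{j\}}-(P^+_j+P^-_j)/2$. ∎

Sections 4.2 and 4.3 use no property of $\mathcal P$ other than the conclusions of this lemma.

### 4.2. Embedding an automaton in one state variable.

An *automaton* consists of finite sets $S_0=\{0\},S_1,\dots,S_T\subset\mathbb Z$ and maps $\Gamma_t:S_{t-1}\times[n]\to S_t$. In a scenario $\xi_t=\xi^{j_t}$, its states are $s_t=\Gamma_t(s_{t-1},j_t)$. We require

$$|\Gamma_t(s,j)-\Gamma_t(\tilde s,j)|\le(1+1/T)\,|s-\tilde s|\qquad\forall t,s,\tilde s,j.\tag{4.2}$$

Each transition $(t,s,j)$ carries a local cost

$$\psi_{t,s,j}(u,u')=a+bu'+w|u'-u|,\tag{4.3}$$

where $a,w\in\{0,1\}$ and $b\in\{-1,0,1\}$ may depend arbitrarily on the transition. Each stage also carries a vector $f_t\in\{f^0,f^1\}$, with affine functions $\varphi_{t,j}$ as in (4.1). Let $\bar S\ge1$ be an integer bound on the absolute values of the states.

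**LEMMA 4.2.** *In time polynomial in $T$ and $\bar S$, one can construct an instance with $d=1$ and $c_1=\dots=c_T$, an integer $K\ge T$, and integer positions $\alpha_t(s)\in[-D+1,D-1]$ with $x_0=\alpha_0(0)$, such that the following holds. For any policy and scenario, the offsets $u_t=x_t-\alpha_t(s_t)$ satisfy*

$$C\ \ge\ \sum_{t=1}^T\big[\psi_{t,s_{t-1},j_t}(u_{t-1},u_t)+Kf_t(j_t)\big],\tag{4.4}$$

*with equality if $|u_t|\le1$ for all $t$.*

*Proof.* Set $\Lambda_T=0$ and $\Lambda_{t-1}=\lceil(1+1/T)\Lambda_t\rceil+12$, so that $\Lambda_0\le39T$. Let $F$ be an integer bounding all $|\varphi_{t,i}(\xi^j)|$. Define

$$\rho=2\Lambda_0\bar S,\qquad K=\rho^2+7\rho+5+T,\qquad \Omega=\rho+6+KF,$$

$$\alpha_t(s)=\Omega(T-t)^2+\Lambda_ts,\qquad x_0=\Omega T^2,\qquad D=\Omega T^2+\rho+1.$$

For a transition $(t,s,j)$, write $\alpha=\alpha_{t-1}(s)$ and $\alpha'=\alpha_t(\Gamma_t(s,j))$, and let

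$$\ell_{t,s,j}(x,x',\xi)=(2\alpha x-\alpha^2)-(2\alpha'x'-\alpha'^2)+\psi_{t,s,j}(x-\alpha,x'-\alpha')+K\varphi_{t,j}(\xi)-x_0^2/T.$$

This is the maximum of two affine functions with polynomially bounded integer coefficients. The common stage cost is the maximum of $\ell_{t,s,j}$ over all transitions of all stages.

Bound each stage cost from below by the function of the transition that actually occurs. The first two terms telescope to $x_0^2$, since $\alpha_T\equiv0$. This proves (4.4).

For equality, consider the point $(x,x',\xi)=(\alpha+u,\alpha'+u',\xi^j)$ with $|u|,|u'|\le1$. We show that $\ell_{t,s,j}$ attains the maximum there. Take another transition $(\tilde t,\tilde s,\tilde\jmath)$ with positions $\tilde\alpha,\tilde\alpha'$, and put $e=|\alpha-\tilde\alpha|$ and $e'=|\alpha'-\tilde\alpha'|$.

Passing to the other transition increases the first three terms by at most $-e^2+2e$, $e'^2+2e'$, and $5+e+2e'$, respectively. Their total increase is thus at most

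$$\Delta=-(e-e')(e+e')+3e+4e'+5.$$

There are three cases.

- Suppose $\tilde t=t$ and $\tilde\jmath=j$, so that $\tilde s\ne s$. By (4.2), $e-e'\ge12$. Hence $\Delta\le0$, and the fourth term is unchanged.
- Suppose $\tilde t=t$ and $\tilde\jmath\ne j$. Then $e,e'\le\rho$, so $\Delta\le K$. By (4.1), the fourth term decreases by at least $K$.
- Suppose $\tilde t\ne t$. The gap between $(T-t+1)^2$ and $(T-\tilde t+1)^2$ exceeds that between $(T-t)^2$ and $(T-\tilde t)^2$ by $2|t-\tilde t|$. So $e-e'\ge2\Omega-2\rho=12+2KF$, and $\Delta\le-2KF$. The fourth term increases by at most $2KF$.

In no case is the other function larger. ∎

### 4.3. Simulating a game against nature.

A *game* consists of bits $y_1,\dots,y_N$, a set $\mathcal C\subseteq[N]$, and a winning condition. The bits are set in order. Those in $\mathcal C$ are fair coins, and the others are chosen by a player who sees the preceding bits. Let $v(y_1,\dots,y_i)$ be the optimal winning probability after a given prefix, and let $v$ be its value at the empty prefix.

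We use Shamir's theorem [18] in its public-coin form; see also [6].

**THEOREM 4.3** (Shamir). *Fix a language in PSPACE and $\delta>0$. A polynomial-time algorithm maps each input to a game whose winning condition is a Boolean circuit, such that $v\ge1-\delta$ for members of the language and $v\le\delta$ for nonmembers.*

We may replace the circuit by linear equations without changing $v$. Write it with NAND gates. For each gate, with inputs $y_i$ and $y_{i'}$, append two bits $y_o,y_{o'}$ chosen by the player, and impose $y_i+y_{i'}+2y_o-y_{o'}=2$. This is solvable exactly when $y_o$ is the gate's output. Also require that the circuit's output equal one.

The winning condition is now an integer system $Ay=h$ with $M$ rows, such that

$$|A_ry-h_r|\le3\qquad\forall y\in\{0,1\}^N,\ r\in[M].\tag{4.5}$$

**PROPOSITION 4.4.** *Assume the conclusions of Lemma 4.1. Given a game satisfying (4.5) and a positive integer $G$, one can construct, in time polynomial in $N$, $M$, and $G$, an instance with $d=1$ and a time-invariant cost such that*

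$$V_{\rm nest}\le G,\qquad |V_{\rm ind}-Gv|\le\tfrac12.$$

*Proof.* Let $R=C_0(G^2M^2+N^2)$, where $C_0$ is a sufficiently large integer constant. Let $p$ be a prime with $nR<p\le2nR$, and put $\bar\sigma=\max_j|\sigma(j)|$.

*Construction.* The horizon has $R$ *key stages* followed by $N$ blocks. Each block has one *opening stage* followed by $R$ *signal stages*. Thus $T=R+N(R+1)$. We set $f_t=f^1$ at signal stages and $f_t=f^0$ elsewhere.

The automaton has integer registers $k,g,z$, initially zero. On outcome $j$, a key stage adds $j$ to $k$, an opening stage does nothing, and a signal stage adds $\sigma(j)$ to $g$. At the last stage of block $i$, after updating $g$, the automaton decodes the bit

$$y_i=\left\lfloor\frac12\Big(\frac g{R\mu}+i+1\Big)\right\rfloor\bmod2.\tag{4.6}$$

It then adds to $z$ the residue in $\{0,\dots,p-1\}$ of $y_i\sum_rA_{ri}k^{r-1}$. At stage $T$ it *accepts* if $z\equiv\sum_rh_rk^{r-1}\pmod p$, that is, if

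$$\sum_{r=1}^M(A_ry-h_r)k^{r-1}\equiv0\pmod p.\tag{4.7}$$

We always have $0\le k\le nR$, $|g|\le\bar\sigma T$, and $0\le z<Np$. Encode the registers injectively by

$$s=2TNp\,\big((2\bar\sigma T+1)k+g\big)+z,$$

and let $S_t$ be the set of reachable codes. These are polynomially bounded.

To verify (4.2), apply the same outcome to two states. If they have the same $(k,g)$, their increments are equal. Otherwise the states differ by at least $Tp$, and their increments differ by less than $p$.

In (4.3), set $w=1$ at signal stages. Set $b=2y_i-1$ at the last stage of each block $i\in\mathcal C$. Set $a=1$ at stage $T$ if the automaton accepts. All other coefficients are zero.

Apply Lemma 4.2. We prove $V_{\rm nest}\le1$ and $|V_{\rm ind}-v|\le1/(2G)$ for the resulting instance. Multiplying its cost by $G$ then completes the proof.

*The nested value.* The policy with all offsets zero has $C\le1+K\sum_tf_t(j_t)$. By Lemma 4.1(i), its expected cost is at most one, even when nature adapts to the past.

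*Upper bound on $V_{\rm ind}$.* Use offset zero in the key stages and offset $U_i$ throughout block $i$. Here $U_i=0$ for $i\notin\mathcal C$, and

$$U_i=\tfrac12\big[v(y_1,\dots,y_{i-1},0)-v(y_1,\dots,y_{i-1},1)\big],\qquad i\in\mathcal C.$$

This policy is nonanticipative, and equality in (4.4) gives

$$C=\mathbf 1\{\text{accept}\}+\sum_{i\in\mathcal C}(2y_i-1)U_i+K\sum_tf_t(j_t).\tag{4.8}$$

Revealing $y_i$ changes the value of the game by $-(2y_i-1)U_i$ if $i\in\mathcal C$, and cannot increase it otherwise. Therefore every $y\in\{0,1\}^N$ satisfies

$$\mathbf 1\{Ay=h\}+\sum_{i\in\mathcal C}(2y_i-1)U_i\le v.\tag{4.9}$$

Fix any product of distributions in $\mathcal P$. If some key stage has an atom of mass at least $1-\theta$, then Lemma 4.1(i)–(ii) and (4.8) give $\mathbb E[C]\le1+N-K\le0$.

Otherwise we use the Kolmogorov–Rogozin inequality [16]: a sum of $R$ independent integer random variables, each with all atoms at most $1-\theta$, has all atoms at most $C_1/\sqrt{\theta R}$, for an absolute constant $C_1$. This applies to $k$.

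The record $y$ depends only on signal stages, so it is independent of $k$. This is the only step that uses the restriction on nature. If $Ay\ne h$, then by (4.5) the polynomial in (4.7) is nonzero modulo $p$. It vanishes at fewer than $M$ values of $k$, because $k<p$. Hence

$$\Pr\{\text{accept and }Ay\ne h\}\le C_1M/\sqrt{\theta R}\le1/(2G).$$

With (4.8) and (4.9), this gives $\mathbb E[C]\le v+1/(2G)$.

*Lower bound on $V_{\rm ind}$.* Fix any policy. Now let $U_i$ denote its offset at the opening stage of block $i$, so that $|U_i|\le2D$. By the triangle inequality, the terms $|u_t-u_{t-1}|$ outweigh any gain from changing the offset during the signal stages. Also, $Ay=h$ implies acceptance. Thus (4.4) gives

$$C\ge\mathbf 1\{Ay=h\}+\sum_{i\in\mathcal C}(2y_i-1)U_i+K\sum_tf_t(j_t).\tag{4.10}$$

Associate a product distribution with each $y^*\in\{0,1\}^N$ as follows. Use $P^0$ at key and opening stages. In the signal stages of block $i$, use $P^+$ if $y_i^*\ne y_{i-1}^*$ and $P^-$ otherwise, where $y_0^*=0$. The last sum in (4.10) then has mean zero.

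Suppose $P^+$ is used in $l$ of the first $i$ blocks. Then $l\equiv y_i^*\pmod2$, and at the end of block $i$ the register $g$ has mean $R\mu(2l-i)$. Formula (4.6) returns $y_i^*$ whenever $g$ differs from its mean by less than $R\mu$. By Hoeffding's inequality,

$$\Pr\{y\ne y^*\}\le2N\exp\!\big(-R\mu^2/(2N\bar\sigma^2)\big).$$

Replacing $y$ by $y^*$ in (4.10) changes its expectation by at most $(1+4DN)\Pr\{y\ne y^*\}$. Since $N\le\sqrt R$ and $D$ is polynomially bounded in $R$, this is at most $1/R\le1/(2G)$ for large $C_0$.

A maximum over product distributions is at least any average over them. So for *every* distribution of $y^*$,

$$W(x)\ \ge\ \Pr\{Ay^*=h\}+\sum_{i\in\mathcal C}\mathbb E\big[(2y_i^*-1)U_i\big]-\frac1{2G}.\tag{4.11}$$

Generate $y^*$ by optimal play with fair coins. The first term is $v$. The distributions used up to and including the opening stage of block $i$ depend only on $y_1^*,\dots,y_{i-1}^*$. For $i\in\mathcal C$, the coin $y_i^*$ is therefore independent of $U_i$, and the sum vanishes. ∎

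### 4.4. The dichotomy.

**THEOREM 4.5.** *Assume* (A.1)–(A.2), *and fix $(\Xi,\mathcal P)$ and $d\ge1$.*

(i) *If the pair is degenerate, then $V_{\rm ind}=V_{\rm nest}$, and this value can be approximated in polynomial time.*

(ii) *If the pair is nondegenerate, then $V_{\rm nest}$ can be approximated in polynomial time, while approximating $V_{\rm ind}$ is PSPACE-complete. More precisely, for each integer $G\ge5$ it is PSPACE-hard to distinguish $V_{\rm ind}\ge G-1$ from $V_{\rm ind}\le1$ among instances with a scalar state, a time-invariant cost, and $V_{\rm nest}\le G$.*

*Proof.* Lemmas 3.1 and 3.2 and Proposition 3.4 give part (i) and the algorithmic claims in part (ii). For hardness, apply Lemma 4.1 and Proposition 4.4 to the games of Theorem 4.3 with $\delta=1/(2G)$. Unused state coordinates can be added if $d>1$. ∎

**COROLLARY 4.6.** *Consider the Wasserstein ball of Lemma 3.3, with rational probabilities, distances, and radius. For fixed $d\ge1$, approximating $V_{\rm ind}$ takes polynomial time if $r=0$ or $r\ge\bar r$. It is PSPACE-complete for every $r$ with $0<r<\bar r$.*

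*Proof.* The ball is a projection of a rational polytope of transportation plans, so (A.1) holds. Apply Lemma 3.3 and Theorem 4.5. ∎

## 5. Extensions.

### 5.1. Improving on the nested model.

One might settle for removing only part of the conservatism of the nested model. For fixed $\gamma\in(0,1]$, define the target

$$V_\gamma=V_{\rm nest}-\gamma(V_{\rm nest}-V_{\rm ind})+1.$$

We say that a policy has $H$ *memory states* if $x_t$ is a function of $t$ and a variable $m_t\in[H]$, where $m_0$ is fixed and $m_t$ is a function of $(t,m_{t-1},\xi_t)$. For fixed $d$, the near-optimal nested policy of Lemma 3.1 has polynomially many memory states.

**THEOREM 5.1.** *Fix a nondegenerate pair satisfying* (A.1) *and $\gamma\in(0,1]$. Consider instances with a scalar state and a time-invariant cost.*

(i) *If a polynomial-time algorithm always returns a number in $[V_{\rm ind},V_\gamma]$, then P = PSPACE.*

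(ii) *If every instance has a policy with $W(x)\le V_\gamma$ whose decisions are computed from the history by Boolean circuits of polynomial size, then PSPACE equals $\Sigma_3^p$, the third level of the polynomial hierarchy.*

(iii) *Unconditionally, there are $c>0$ and arbitrarily large instances on which every policy with $W(x)\le V_\gamma$ needs at least $2^{|I|^c}$ memory states.*

*Proof.* Fix an integer $G>5/\gamma$. The hard instances of Theorem 4.5 satisfy either $V_{\rm ind}\ge G-1$ or $V_\gamma\le(1-\gamma)G+2<G-3$. This proves (i).

Under the hypothesis of (ii), the second alternative holds exactly when some polynomial-size policy has expected cost at most $G-3$ for all sequences of vertices of $\mathcal P$. Under the first alternative, every policy has expected cost at least $G-1$ for some such sequence. Here we project circuit outputs onto $X$, so that every circuit defines a feasible decision.

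Costs are polynomially bounded. Hence, given a policy and a sequence, sampling distinguishes these two thresholds in randomized polynomial time. Lautemann's argument [10] converts a bounded-error polynomial-time test into a $\Pi_2^p$ predicate that is correct wherever the test has bounded error. Quantifying existentially over circuits and universally over sequences places a PSPACE-complete language in $\Sigma_3^p$.

For (iii), consider the following game. The player chooses $\lambda\in\{0,1\}^\nu$, a dummy bit, and $\lambda'\in\{0,1\}^\nu$. A single coin follows, and the player wins if it equals $\lambda\cdot\lambda'\bmod2$. The value is $1/2$. Proposition 4.4 gives an instance of size polynomial in $\nu$ with

$$V_\gamma\le G-\gamma G/2+3/2<G-1.$$

Apply (4.11) with $\lambda,\lambda'$ independent and uniform. Set the dummy bit to zero, the coin to $\lambda\cdot\lambda'\bmod2$, and the gate bits to their correct values. Then $Ay^*=h$ always.

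Let $U$ be the offset at the opening stage of the coin's block. Condition on the pair $\zeta$ consisting of the memory state and the automaton state after the dummy block. It takes at most $H(2D+1)$ values. Given $y^*$, its distribution depends only on $\lambda$, and the conditional mean of $U$ given $\zeta$ depends only on $\zeta$ and $\lambda'$.

The matrix $((-1)^{\lambda\cdot\lambda'})$ has spectral norm $2^{\nu/2}$. Applying this bound for each value of $\zeta$ gives

$$\big|\mathbb E[(-1)^{\lambda\cdot\lambda'}U]\big|\le H(2D+1)\cdot2D\cdot2^{-\nu/2}.$$

If $H\le2^{\nu/4}$ and $\nu$ is large, this is at most $1/(2G)$. After scaling by $G$, inequality (4.11) gives $W(x)\ge G-1>V_\gamma$. ∎

Part (ii) covers any policy given by polynomially many cuts on an augmented state of polynomial dimension, provided the state is updated in polynomial time and all numbers have polynomial length. It applies however long the cuts take to compute.

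Part (iii) and Lemma 3.1 also show, without complexity assumptions, that $V_{\rm ind}=V_{\rm nest}$ holds on all instances *only* for degenerate pairs.

### 5.2. Nonpolyhedral uncertainty sets.

**PROPOSITION 5.2.** *Drop* (A.1). *Suppose every point of $\Xi$ is a vertex of $\operatorname{conv}\Xi$, and $\mathcal P$ is closed and convex, has at least two members, and contains no point mass. Then the hardness statement of Theorem 4.5(ii) holds.*

*Proof.* The zero vector is admissible, so take $f^0=f^1=0$ and any $P^0\in\mathcal P$. By compactness, Lemma 4.1(ii) is vacuous for small $\theta$. Some coordinate $P_j$ ranges over a nontrivial interval. Choose $P^\pm$ with rational $P^+_j>P^-_j$, and define $\sigma$ as before. Proposition 4.4 now applies. ∎

On such supports with $n\ge2$, this includes modified $\chi^2$ and Kullback–Leibler balls of small positive radius around a distribution with positive entries.

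### 5.3. Other restrictions on nature.

Nature might be required to announce its product distribution, which exchanges the minimum and maximum in (2.1). Alternatively, it might be required to use the same distribution at every stage.

**PROPOSITION 5.3.** *Assume* (A.1)–(A.2), *and fix $(\Xi,\mathcal P)$ and $d\ge1$.*

(i) *For a nondegenerate pair, approximating the max-min version of (2.1) is NP-hard.*

(ii) *For any pair, the version of (2.1) with $P_1=\dots=P_T$ can be approximated in polynomial time.*

*Proof.* For (i), take $\mathcal C=\emptyset$, so that $v\in\{0,1\}$ expresses circuit satisfiability. Inequality (4.11) holds for all policies with a single optimal $y^*$, and hence under a single product distribution. After scaling, the max-min value lies between $Gv-1/2$ and $V_{\rm ind}\le Gv+1/2$.

For (ii), run the algorithm of Proposition 3.4 on a rational net of $\mathcal P$ with $\ell_1$-radius $1/(4BT)$. The net has polynomial size because $n$ is fixed, and it changes the value by at most $1/4$. The weight of a history now depends only on how often each realization has occurred. Best responses and their payoffs can thus be computed by dynamic programming over grid states and count vectors, of which there are polynomially many. ∎

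The independent model therefore lies between two tractable models: nature may choose once for all stages, or afresh at every node.

### 5.4. Restricted costs.

Theorem 4.5 concerns general convex costs, and additional structure can remove the gap. Suppose $m=1$, $\xi^1<\dots<\xi^n$, the DUS is a Wasserstein ball of positive radius, and every $c_t$ is nonincreasing in $\xi$. Form $P^*$ by moving mass to $\xi^1$ from $\xi^2,\xi^3,\dots$ in turn, until the radius or the mass is exhausted.

This distribution maximizes the expectation of every nonincreasing convex $f$. That is immediate if all mass reaches $\xi^1$. Otherwise, let $\xi^l$ be the last source and put $\tau=(f(\xi^1)-f(\xi^l))/(\xi^l-\xi^1)$. The plan uses the whole radius and sends each $\xi^i$ to a maximizer of $f(\xi)-\tau|\xi-\xi^i|$ over $\Xi$, so it is optimal by duality.

The proof of Lemma 3.2 then gives $V_{\rm ind}=V_{\rm nest}$. This covers, for example, models with a single inflow and free spillage.

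## 6. Conclusions.

We have classified the complexity of enforcing interstage independence for all rational polyhedral uncertainty sets on a fixed finite rational support. Outside the cases that reduce to stochastic programming or robust optimization, approximation is PSPACE-complete already with one state variable. Unless P = PSPACE, no algorithm for general convex costs can remove the dependence noted in [4] while retaining the polynomial complexity of the nested model. It remains to classify nonpolyhedral sets on arbitrary supports, and narrower classes of costs such as reservoir networks with several inflows.
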